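# Incremental data compression for $H^1$-bounded Navier–Stokes trajectories: the cost of accuracy and the entropy rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct and analyze an incremental compression method for the forward trajectory that an adjoint computation reads in reverse. We treat the Navier–Stokes equations in two or three dimensions and their backward Euler–Galerkin discretizations, for trajectories bounded in $H^1$ and known forcing bounded in $L^2$. We first prove that high accuracy costs almost no storage. For every $\delta>0$ there is a fixed tolerance such that any approximation within that tolerance on $[0,T]$ can be refined to any accuracy $\epsilon$, outside an initial interval of length $O(\log(1/\epsilon))$, with an expected $\delta T+O(\log(1/\epsilon))$ extra bits. The constants do not depend on the mesh, the time step, $T$ or $\epsilon$. Encoding and decoding are local in time. In exact arithmetic, their number of PDE solves per unit time is quasi-polynomial in $\log(1/\epsilon)$. For steady forcing, we then obtain a total bit rate within $\delta$ of the topological entropy, which is the optimal rate as $\epsilon\to0$. The same analysis gives a measure of maximal entropy on the two-dimensional global attractor. Finally, the replayed data yield the exact gradient of a problem with slightly perturbed forcing. The results are theoretical, and the constants are large.

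## 1 Introduction

Adjoint methods for optimal control and data assimilation need the forward solution in reverse order, and a long simulation is too large to keep. Checkpointing replaces storage by recomputation, and both costs can be made logarithmic in the number of steps [2]. Other remedies include lossy coding [3], sketching [4] and time-reversible low-rank integration [5].

Li, Singler and He [1] compress the trajectory by incremental proper orthogonal decomposition (iPOD). They bound the resulting gradient error for linear and Navier–Stokes constraints, and their analysis calls for very small truncation thresholds. The stored coefficients then become more numerous and more precise as the tolerance decreases. This raises a basic question: *how many bits per unit time does a trajectory really need, and how much of that is the price of accuracy?*

The decoder knows the PDE and can use it. Finitely many modes synchronize a two-dimensional flow [6], and synchronization and re-simulation have been studied for recovering turbulence data [7, 8]. For finite-dimensional systems, the least bit rate for state estimation is the topological entropy [9]. The codes attaining it search a table of orbit segments at the target accuracy. Constructive codes instead pay for the expansion of the linearized flow [10, 11], which can exceed the entropy. For the Navier–Stokes equations, entropy bounds go back to Ruelle [12], and a recent preprint reports a flow with positive entropy [13].

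We answer the question for $H^1$-bounded trajectories with known, $L^2$-bounded forcing.

1. **The price of accuracy is an arbitrarily small bit rate** (Theorem 6). Any approximation at a suitable fixed tolerance, for instance one from iPOD, can be refined to accuracy $\epsilon$ after an initial interval of length $O(\log(1/\epsilon))$. The expected cost is $\delta$ bits per unit time plus $O(\log(1/\epsilon))$ bits, uniformly in the discretization. Each state is decoded from data within a time distance $O(\log(1/\epsilon))$, with quasi-polylogarithmic work in exact arithmetic. Neither hyperbolicity nor time regularity of the forcing is assumed.
2. **For steady forcing, the method comes within $\delta$ of the optimal rate**, which is the topological entropy (Theorem 7). The same rate serves every discretization that is close enough to the continuous equation.
3. **For steady forcing, the local entropy at scale $\eta$ is $O(\log\log(1/\eta)/\log(1/\eta))$**, and a measure of maximal entropy exists (Theorem 8).

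In finite dimensions, the third conclusion belongs to the theory of Yomdin [14], Newhouse [15] and Buzzi [16], with this rate for analytic maps in [17]. Those proofs use reparametrizations whose constants depend on the dimension, so they do not survive mesh refinement. To our knowledge, the conclusion is new for the Navier–Stokes equations. We also know of no earlier code with the properties in the first two items, even in finite dimensions.

The proof borrows three ideas. These are the covering construction for exponential attractors [18], assimilation in the unstable subspace [19], and Vitushkin's way of counting grid cells through connected components of slices [20]. The new step is their combination. A crude count of trajectories at an extremely fine scale shows that only boundedly many slices are needed at the scale of interest, however long the time window is.

Section 2 collects the preliminaries, Section 3 presents the method, and Section 4 analyzes it. Section 5 concludes, and Appendix A contains the PDE estimates.

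## 2 Preliminaries

### 2.1 The constraint and its solution maps

Let $\Omega$ be a bounded domain in $\mathbb R^2$ or $\mathbb R^3$. Write $|\cdot|$ for the $L^2$ norm and $\|v\|=|\nabla v|$. Let $V$ be any closed subspace of the vector fields in $H_0^1(\Omega)$, such as the solenoidal fields or a discretely divergence-free finite element space. We consider

$$
\Big(\frac{u^j-u^{j-1}}{\tau},v\Big)+\nu(\nabla u^j,\nabla v)+b(u^j,u^j,v)=(f^j,v)\qquad\forall v\in V. \tag{1}
$$

Here $b(u,v,w)=((u\cdot\nabla)v,w)$, with or without the additional term $\frac12((\nabla\cdot u)v,w)$. The Hölder and Sobolev inequalities give

$$
|b(u,v,w)|\le C\|u\|\,\|v\|\,|w|^{1/2}\|w\|^{1/2}. \tag{2}
$$

The value $\tau=0$ denotes the time-continuous equation. Throughout, we assume that at all times

$$
|f|\le F,\qquad \|u\|\le R. \tag{3}
$$

On smooth two-dimensional domains, a time-uniform bound $R$ is known for $H^1$ initial data, both for the continuous equation [21] and for its implicit Euler time discretization with small steps [22]. In general, (3) is a hypothesis.

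The analysis uses only the following property of the solution maps.

**Assumption A.** $X$ is a real Hilbert space. The maps $\Phi_0,\Phi_1,\dots$ are holomorphic on the ball $\|z\|<3$ of its complexification and send real vectors to real vectors. There are $C_0\ge1$, numbers $a_N\to0$, and orthogonal projections $P_N$ on $X$ of rank at most $N$, such that on this ball

$$
\|\Phi_t(z)\|\le C_0,\qquad \|(I-P_N)\Phi_t(z)\|\le a_N .
$$

Cauchy's estimate then gives

$$
\|D\Phi_t(z)\|\le C_0,\qquad \|(I-P_N)D\Phi_t(z)\|\le a_N\qquad(\|z\|\le2). \tag{4}
$$

A *$\zeta$-orbit* is a real sequence with $\|x_t\|\le1$ and $\|x_{t+1}-\Phi_t(x_t)\|\le\zeta$. The number $\zeta$ allows for unknown solver errors.

**Proposition 1.** *There is $\Delta_0>0$ with the following property. Let $\Delta\in[\Delta_0/2,\Delta_0]$, and let either $\tau=0$ or $\Delta=p\tau$ with $p$ an integer. Then the local solution maps $\Phi_t$ that advance $u/R$ from time $t\Delta$ to time $(t+1)\Delta$ satisfy Assumption A on $X=V$, with $C_0=4$. The numbers $\Delta_0$ and $a_N$ depend only on $\Omega,\nu,F,R$. Every solution satisfying (3) gives a $0$-orbit $x_t=u(t\Delta)/R$. For $\tau>0$, the linearization of each step (1) along the local solutions is invertible.*

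*Proof.* See Appendix A. ∎

### 2.2 Entropy

Suppose $\Phi_t=\Phi$ for all $t$. Let $\mathcal A$ be the set of points on $0$-orbits defined for all $t\in\mathbb Z$, and assume that it is nonempty. The image of the unit ball under $\Phi$ is precompact, so a diagonal argument shows that $\mathcal A$ is compact. For the continuous equation on a smooth two-dimensional domain, with steady forcing and large $R$, the set $R\mathcal A$ is the global attractor [21].

Let $\mathcal N(n,r)$ be the largest number of orbit segments of length $n$ in $\mathcal A$ such that any two differ by more than $r$ at some time. The topological entropy, in bits per step, is

$$
h_{\rm top}=\lim_{r\to0}\limsup_{n\to\infty}\frac1n\log_2\mathcal N(n,r).
$$

The outer limit is monotone, and the same value results with $\liminf$ [23, Chapter 7].

Now count only the orbits that stay within $\eta$ of a given orbit in $\mathcal A$ for all $t\ge0$. The supremum of the resulting entropy over the given orbit is Bowen's local entropy $h^*(\eta)$ [24]. Misiurewicz [25] proved that if $h^*(\eta)\to0$ for a continuous map of a compact metric space, then the measure-theoretic entropy is upper semicontinuous on the invariant probability measures, and one of them has entropy $h_{\rm top}$.

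### 2.3 POD and polynomial inequalities

If $\Pi$ projects onto the first $k$ POD modes of a snapshot operator $U$, then $\|(I-\Pi)U\|=\sigma_{k+1}(U)$. We also use Horn's inequality [26] for the singular values of compact operators,

$$
\prod_{j\le k}\sigma_j(AB)\le\prod_{j\le k}\sigma_j(A)\sigma_j(B).
$$

**Lemma 2** (Renegar [27]). *Let $Y\subset[-1,1]^d$ be defined by $m\ge2$ polynomial inequalities of degree at most $q\ge2$, and let $0<\rho<1$. A deterministic algorithm lists at most $(mq)^{cd}$ points such that every connected component of $Y$ is within distance $\rho$ of a listed point. It uses at most $(mq)^{cd}\log(2/\rho)$ real arithmetic operations and comparisons. The constant $c$ is absolute.*

We project the listed points onto the cube, which preserves this property.

An *operation* will mean one of the following:

- an evaluation of $\Phi_t$, or of its derivative on one vector;
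- an inner product or a linear combination of two vectors;
- an arithmetic operation or comparison of real numbers.

An SVD of order $m$ counts as $m^3$ operations. All operations are exact, while the compressed data are measured in bits.

## 3 Incremental compression by refinement

The method uses constants $N,k,K,M_0$ that depend only on $C_0$ and $(a_N)$. They are fixed in Section 4. An orthonormal basis $\{\phi_a\}$ of $P_NX$ is computed once. Set

$$
\lambda=\log(2C_0),\qquad \beta=2\lambda+5+\log k .
$$

### 3.1 Squaring the error on one window

Fix an even integer $s\ge2$ and an integer $M\ge M_0$, and put

$$
\eta=e^{-\beta s},\qquad \rho=\eta^2,\qquad d=3Mk .
$$

A window has $3Ms$ steps, and we count time from its start. Write $\Psi_i=\Phi_{is-1}\circ\dots\circ\Phi_{(i-1)s}$. The encoder knows an exact orbit $x_t$. Both encoder and decoder know reference states $w_i$ with $\|x_{is}-w_i\|\le\eta$ for $0\le i\le3M$.

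For each $i\ge1$, let $D_1,\dots,D_s$ be the derivatives of the maps in $\Psi_i$ along the orbit that starts at $w_{i-1}$. Compute the first $k$ POD modes of the snapshots

$$
D_s\cdots D_{t+1}\phi_a,\qquad 1\le t\le s/2,\ \text{ all } a, \tag{5}
$$

and complete them to $k$ orthonormal vectors if necessary. They define an isometry $E_i:\mathbb R^k\to X$ and a projection $\Pi_i=E_iE_i^*$.

For $y=(y_1,\dots,y_{3M})\in\mathbb R^d$, run the model and overwrite these $k$ components every $s$ steps:

$$
v_0=w_0,\qquad v_i(y)=w_i+\eta E_iy_i+(I-\Pi_i)\big(\Psi_i(v_{i-1}(y))-w_i\big). \tag{6}
$$

The jump made at step $i$ lies in the range of $E_i$. We write it as

$$
v_i(y)-\Psi_i(v_{i-1}(y))=E_i\,g_i(y).
$$

Let $\tilde g_i$ be the tensor-product interpolant of $g_i$ at $M^2+1$ Chebyshev nodes per variable, and define

$$
Y=\Big\{y\in[-1,1]^d:\ \|\tilde g_i(y)\|^2\le\tfrac19e^{-4is}\ \text{ for }1\le i\le3M\Big\}. \tag{7}
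$$

Thus $Y$ describes the runs whose jumps decay quickly. Both sides can compute it.

Call the coordinates of $y_{M+1},\dots,y_{3M}$ *late*. In each late coordinate place a grid $\rho(\omega+\mathbb Z)$. The offsets $\omega$ are independent and uniform on the multiples of $2^{-3Ms}$ in $[0,1)$. These grids divide $\mathbb R^d$ into closed boxes, which are unbounded in the other coordinates.

> **Algorithm 1 (one window).**
>
> *Encoder.*
> 1. Set $y_i^*=\eta^{-1}E_i^*(x_{is}-w_i)$, and take a box containing $y^*$.
> 2. For each face of codimension $0,\dots,K$ of this box, with affine hull $\mathcal F$, apply Lemma 2 to $Y\cap\mathcal F$.
> 3. If a listed point $y'$ is within $2\rho$ of $y^*$ in every late coordinate, store a *short word*. It names $\mathcal F$ and the position of $y'$ in the list.
> 4. Otherwise store a *long word*. It gives the point $y'$ obtained by rounding the late coordinates of $y^*$ toward zero to multiples of $\rho$ and setting the others to zero.
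>
> *Decoder.* Recover $y'$ from the word and evaluate (6). For $2Ms\le t\le3Ms$, return the state obtained by advancing $v_{\lfloor t/s\rfloor}(y')$ to time $t$.

### 3.2 Repeated refinement

Let $j_0$ be a large integer, to be chosen in terms of $\delta$. Put $s_j=2^j$ and $\eta_j=e^{-\beta s_j}$, so that $\eta_{j+1}=\eta_j^2$. Set $\eta_\delta=\eta_{j_0}/2$. For $0<\epsilon<\eta_\delta$, let $J\ge j_0$ be the least integer with $\eta_{J+1}\le\epsilon$. For $j_0\le j\le J$ define

$$
M_j=\min(j,\,J-j+j_0)^2,\qquad m_j=M_js_j,\qquad t_{j_0}=1,\qquad t_{j+1}=t_j+2m_j, \tag{8}
$$

and let $\ell=1+3\sum_jm_j$.

> **Algorithm 2 (the whole trajectory).** The input is $x_0,\dots,x_n$ with $n\ge\ell$, together with an approximation known to both sides. For $j=j_0,\dots,J$:
> 1. Draw and store one set of offsets, independently of the earlier levels.
> 2. Take the windows of length $3m_j$ that start at $t_j,t_j+m_j,\dots$ and fit in $[t_j,n]$, and one more that ends at $n$.
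> 3. On each window, apply Algorithm 1 with $(s,M)=(s_j,M_j)$ to the exact orbit through the first input state of that window. Use the current approximation as the reference.
> 4. Take the decoded states as the new approximation on $[t_{j+1},n]$. Where outputs overlap, use the earlier window.

At each level the words are padded to one of two fixed lengths and flagged at both ends. They can therefore be read in either direction.

## 4 Analysis of the compression method

The analysis proceeds from smoothing estimates to one window, and then to the whole trajectory. The optimal rate and the gradient estimate follow from these. Below, $C$ depends only on $C_0$ and $(a_N)$, and $C_\delta$ may also depend on $\delta$. Fix $N$ so that $C_0a_N\le e^{-7}$.

### 4.1 Two consequences of smoothing

The first lemma is the covering argument of [18], written as a shrinking quantizer in the manner of [10].

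**Lemma 3.** *There is an integer $K$ with the following property. For each starting time and each $n$, there is a family of at most $e^{Kn/3}$ sequences $(z_t)_{t=0}^n$ such that every real sequence with*

$$
\|x_t\|\le\tfrac32,\qquad\|x_t-\Phi_{t-1}(x_{t-1})\|\le\tfrac12e^{-2t}
$$

*satisfies $\|x_t-z_t\|\le2e^{-2t}$, $0\le t\le n$, for one member of the family.*

*Proof.* Let $Z$ be a finite $\frac12$-net of the ball of radius $e^2C_0+1$ in $P_NX$. Its size can be bounded in terms of $N$ and $C_0$. Choose $K\ge3\log|Z|$, and put $e_t=2e^{-2t}$ and $z_0=0$.

Suppose $\|x_t-z_t\|\le e_t$. Both points lie in the ball of radius $2$. By (4), the vector $\xi=x_{t+1}-\Phi_t(z_t)$ satisfies

$$
\|\xi\|\le(e^2C_0+\tfrac14)e_{t+1},\qquad \|(I-P_N)\xi\|\le(e^2a_N+\tfrac14)e_{t+1}\le\tfrac12e_{t+1}.
$$

Choose $z\in Z$ within $\frac12$ of $P_N\xi/e_{t+1}$, and set $z_{t+1}=\Phi_t(z_t)+e_{t+1}z$. Then $\|x_{t+1}-z_{t+1}\|\le e_{t+1}$. At most $|Z|^n$ sequences arise in this way. ∎

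**Lemma 4.** *There is an integer $k$, independent of $s$, with the following property. Let $s\ge2$ be even and let $D_1,\dots,D_s$ satisfy the bounds (4). If $\Pi$ projects onto the first $k$ POD modes of (5), then*

$$
\|(I-\Pi)D_s\cdots D_1\|\le e^{-3s}.
$$

*Proof.* Put $a_0=C_0$ and $\bar a_k=(a_0\cdots a_{k-1})^{1/k}$, which tends to zero. Since $\sigma_{j+1}(D_t)\le a_j$, Horn's inequality gives $\sigma_k(G)\le\bar a_k^{s/2}$ for $G=D_s\cdots D_{s/2+1}$. The snapshot operator factors as $U=GU'$ with $\|U'\|\le sC_0^{s/2}$. Hence

$$
\|(I-\Pi)U\|\le s(\bar a_kC_0)^{s/2}.
$$

With $Q=I-P_N$, telescoping gives

$$
D_s\cdots D_1=G\,(QD_{s/2})\cdots(QD_1)+\sum_{t=1}^{s/2}D_s\cdots D_{t+1}P_N\,D_t\,(QD_{t-1})\cdots(QD_1).
$$

Each $D_s\cdots D_{t+1}P_N$ corresponds to a block of columns of $U$. Therefore

$$
\|(I-\Pi)D_s\cdots D_1\|\le(C_0a_N)^{s/2}+2C_0s(\bar a_kC_0)^{s/2}.
$$

Both terms are at most $\frac12e^{-3s}$ once $8C_0^2\bar a_k\le e^{-6}$. ∎

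If $\dim X<k$, we use $\dim X$ modes, so that $\Pi=I$. All later bounds remain valid.

### 4.2 Error and word length on one window

Fix $M_0\ge2\beta$ so large that, for all $M\ge M_0$ and $s\ge2$, with $d=3Mk$,

$$
2(M^2+1)^de^{-M^2s}\le\tfrac16e^{-6Ms},\qquad 5d\,e^{(3\beta-2M)s}\le e^{-Ms}. \tag{9}
$$

**Theorem 5.** *Let Assumption A hold. Suppose that $x_{t+1}=\Phi_t(x_t)$ and $\|x_t\|\le\frac54$ on the window, and that $\|x_{is}-w_i\|\le\eta$. Then Algorithm 1 has the following properties.*

1. *For all offsets, the decoded states are within $\eta^2/4$ of $x_t$ for $2Ms\le t\le3Ms$.*
2. *A short word has at most $C(s+M\log M)$ bits, and a long word has at most $CMs$ bits.*
3. *The word is short unless the offsets belong to a set of probability at most $e^{-Ms}$. This set depends only on the maps and the reference states.*
4. *Encoding and decoding take at most $s^3e^{CM\log M}$ operations and hold at most $CMs$ vectors.*

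Sending the late coordinates directly costs order $Ms$ bits. The theorem replaces this product by a sum.

*Proof.* **Step 1: the recursion (6) is stable.** Put $r=e^{-(2\lambda+3)s}$ and $\theta=e^{-2s}$. The choice of $\beta$ gives

$$
\sqrt k\,\eta\le re^{-2s}. \tag{10}
$$

We have $C_0^s\le e^{\lambda s}/4$. By (4), a complex state within $e^{-\lambda s}$ of $x_{(i-1)s}$ therefore stays within $\frac14$ of the orbit for $s$ steps. In particular, it stays in the ball of radius $\frac32$. So $\Psi_i$ is holomorphic on this neighbourhood, with $\|D\Psi_i\|\le e^{\lambda s}/4$.

On the neighbourhood of half that radius, Cauchy's estimate shows that $D\Psi_i$ has Lipschitz constant at most $e^{2\lambda s}$. This smaller neighbourhood contains the complex ball $B(w_{i-1},r)$, which in turn contains $x_{(i-1)s}$. By Lemma 4,

$$
\|(I-\Pi_i)D\Psi_i(z)\|\le e^{-3s}+e^{2\lambda s}r\le\theta,\qquad z\in B(w_{i-1},r). \tag{11}
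$$

Let all coordinates of $y\in\mathbb C^d$ have modulus at most $e^s$. If $v_{i-1}\in B(w_{i-1},r)$, then (10) and (11) give

$$
\|v_i-w_i\|\le\eta\sqrt k\,e^s+\theta\|v_{i-1}-x_{(i-1)s}\|+\eta\le\tfrac r2+2\theta r+\eta<r .
$$

By induction, every $v_i$ and $g_i$ is holomorphic on this polydisc, and

$$
\|v_i-w_i\|<r,\qquad \|g_i\|\le2r+\tfrac12e^{\lambda s}r\le1. \tag{12}
$$

**Step 2: accuracy.** The point $y^*$ lies in $[-1,1]^d$, and

$$
v_i(y^*)-x_{is}=(I-\Pi_i)\big(\Psi_i(v_{i-1}(y^*))-\Psi_i(x_{(i-1)s})\big).
$$

Hence

$$
\|v_i(y^*)-x_{is}\|\le\theta^i\eta. \tag{13}
$$

For either kind of word, $y'$ lies in the cube, and its late coordinates are within $2\rho$ of those of $y^*$. The numbers $\kappa_i=\|v_i(y')-v_i(y^*)\|$ thus satisfy

$$
\kappa_M\le2r,\qquad \kappa_i\le2\sqrt k\,\eta\rho+\theta\kappa_{i-1}\quad(i>M).
$$

For $i\ge2M$, this and (13) give $\|v_i(y')-x_{is}\|\le4\sqrt k\,\eta^3+\theta^M$. Advancing by fewer than $s$ steps multiplies the error by at most $e^{\lambda s}/4$. By (10) and $M\ge2\beta$, each of the two resulting terms is at most $\eta^2/8$. This proves part 1.

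**Step 3: $y^*$ belongs to $Y$.** For $y$ in the cube, apply Cauchy's estimate to $z\mapsto g_i(zy)$ on $|z|\le e^s$. By (12), the Taylor polynomial of $g_i$ of total degree $M^2$ has error at most $e^{-M^2s}$ on the cube. The interpolation operator reproduces this polynomial and has norm at most $(M^2+1)^d$. By (9),

$$
\|g_i-\tilde g_i\|\le\tfrac16e^{-6Ms}\le\tfrac16e^{-2is}\quad\text{on }[-1,1]^d. \tag{14}
$$

Also, (13) gives

$$
\|g_i(y^*)\|=\big\|\Pi_i\big(x_{is}-\Psi_i(v_{i-1}(y^*))\big)\big\|\le e^{\lambda s}\theta^{i-1}\eta\le\tfrac16e^{-2is}.
$$

Hence $y^*\in Y$.

**Step 4: $Y$ rarely meets faces of codimension greater than $K$.** Let $y\in Y$. By (7) and (14), $\|g_i(y)\|\le\frac12e^{-2is}$. Place $v_i(y)$ at time $is$, and fill in the intermediate times with the maps $\Phi_t$. By Step 1, this sequence satisfies the hypotheses of Lemma 3 with $n=3Ms$.

Now $y_i=\eta^{-1}E_i^*(v_i(y)-w_i)$. The projection of $Y$ onto the late coordinates is therefore covered by at most $e^{KMs}$ cubes of side $4e^{(\beta-2M)s}$. These cubes do not depend on the offsets.

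In a given coordinate, a given cube meets the grid with probability at most

$$
4e^{(\beta-2M)s}/\rho+2^{-3Ms}\le5e^{(3\beta-2M)s}.
$$

By independence and (9), it meets the grids in $K+1$ different coordinates with probability at most $e^{-(K+1)Ms}$. Sum over the cubes. Outside an event of probability at most $e^{-Ms}$, no point of $Y$ lies on a face of codimension greater than $K$.

**Step 5: a short word exists outside this event.** The box chosen by the encoder meets $Y$, since it contains $y^*$. Among its faces that meet $Y$, choose one of the largest codimension. This codimension is at most $K$. Let $\mathcal F$ be the affine hull of the face.

By maximality, $Y$ misses the relative boundary of the face. A connected component of $Y\cap\mathcal F$ that meets the face is therefore contained in it. Lemma 2 lists a point within $\rho$ of this component, and that point is within $2\rho$ of $y^*$ in every late coordinate. This proves part 3.

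**Step 6: costs.** To name $\mathcal F$, we give at most $K$ coordinates and a grid value in $[-1-\rho,1+\rho]$ for each. This takes $C(s+\log M)$ bits. The set $Y\cap\mathcal F$ is defined by at most $CM$ inequalities of degree at most $2M^2d$. Its list has at most $e^{CM\log M}$ points, so a position in the list takes $CM\log M$ bits. A long word takes at most $Cd\log(1/\rho)\le CMs$ bits. This proves part 2.

The POD computations take $CMs^3$ operations. Interpolation uses $(M^2+1)^d$ runs of (6) and $e^{CM\log M}$ further scalar operations. Lemma 2 is called at most $(2d+1)^K$ times. The vectors held are the states, the modes, and one set of snapshots at a time. This proves part 4. ∎

### 4.3 The storage cost of accuracy

**Theorem 6.** *Let Assumption A hold and let $\delta>0$. There are $j_0$ and $C_\delta$, depending only on $\delta$, $C_0$ and $(a_N)$, with the following property. Let $0<\epsilon<\eta_\delta$ and $L=\log(1/\epsilon)$. Let $x_0,\dots,x_n$ be an $\epsilon^{C_\delta}$-orbit with $n\ge\ell$. Suppose both sides know an approximation, fixed before the offsets are drawn, with error at most $\eta_\delta$ at each time $1\le t\le n$. Then $\ell\le C_\delta L$, and Algorithm 2 satisfies the following.*

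1. *For all offsets, its output obeys $\|x_t-\tilde x_t\|\le\epsilon$ for $\ell\le t\le n$.*
2. *The expected number of stored bits, including the offsets, is at most $\delta n+C_\delta L$.*
3. *Any $\ell$ consecutive states can be encoded or decoded from the offsets and the data within time distance $C_\delta L$. This needs at most $C_\delta L$ vectors, and at most $C_\delta\exp((\log L)^3)$ operations and scalars.*

*By Proposition 1, this applies to (1) under (3), with constants independent of $V$, $\tau$ and $n$.*

*Proof.* Take $j_0^2\ge M_0$, so that every $M_j\ge M_0$. The choice of $J$ gives $\eta_J>\epsilon$. Hence $s_J\le L$ and $\eta_{J+1}>\epsilon^2$. By (8),

$$
\sum_jm_j\le\sum_jM_j^2s_j\le2^J\sum_{i\ge0}(i+j_0)^42^{-i}\le C_\delta L. \tag{15}
$$

This proves the bound on $\ell$.

Let the input be a $\zeta$-orbit. By (4), the exact orbit used on a window differs from it by at most $\zeta e^{\lambda\ell}$, provided this number is at most $\frac14$. For $\zeta=\epsilon^{C_\delta}$ with a large enough exponent, it is at most $\epsilon^2/4\le\eta_{J+1}/4$.

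Suppose that the approximation entering level $j$ has error at most $\eta_j/2$ on $[t_j,n]$. This holds for $j=j_0$. The reference states are then within $\eta_j$ of the exact orbit on each window, so Theorem 5 applies. The output differs from the input orbit by at most $\eta_j^2/4+\eta_{J+1}/4\le\eta_{j+1}/2$. The last thirds of the windows cover $[t_{j+1},n]$. Induction proves part 1.

Level $j$ has at most $n/m_j$ windows. Its offsets are independent of its reference states. By Theorem 5, the expected length of each word is at most

$$
C(s_j+M_j\log M_j)+Cm_je^{-m_j}\le C(s_j+M_j\log M_j).
$$

The expected total length of the words is thus at most

$$
Cn\sum_{j=j_0}^J\Big(\frac1{M_j}+\frac{\log M_j}{s_j}\Big)\le Cn\sum_{j\ge j_0}\Big(\frac2{j^2}+\frac{2\log j}{2^j}\Big).
$$

We fix $j_0$ so large that this is at most $\delta n$. The choice does not involve $\epsilon$. The offsets take $6k\sum_jM_j^2s_j\le C_\delta L$ bits by (15). This proves part 2.

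An output at level $j$ depends on one window of length $3m_j$. A final output therefore depends only on data within time distance $\ell$. To encode or decode a stretch of length $\ell$, process a neighbourhood of length $C\ell$ level by level, and discard each approximation after use. The encoder can do this for successive stretches as the data arrive, with a delay of at most $C\ell$.

This procedure holds $C\ell$ vectors. Since $M_j\le(\log_2L)^2$, Theorem 5 bounds its work by

$$
C\ell JL^3\exp\big(C(\log L)^2\log\log L\big)\le C_\delta\exp\big((\log L)^3\big).
$$

This proves part 3. ∎

**Remark 1.** The initial approximation is arbitrary. For iPOD in the $H^1$ norm, the Hilbert–Schmidt estimate of [1], applied to the unscaled snapshots $x_t$, bounds the error of every column. It can therefore certify the tolerance $\eta_\delta$, which does not change as $\epsilon\to0$.

### 4.4 The optimal rate for steady forcing

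**Theorem 7.** *Let the single map $\Phi$ satisfy Assumption A on $X$, let $\mathcal A\ne\emptyset$, and let $\delta>0$. In this theorem the constants may also depend on $\Phi$.*

1. *There is $\zeta_0>0$ with the following property. Let maps $\widehat\Phi_t$ satisfy Assumption A, with the same constants, on a closed subspace $\widehat X\subset X$. Suppose that*
$$
\|\widehat\Phi_t(x)-\Phi(x)\|\le\zeta_0\qquad(x\in\widehat X,\ \|x\|\le1). \tag{16}
$$
*The choice $\widehat\Phi_t=\Phi$ is allowed. For all small $\epsilon$, every $\epsilon^{C_\delta}$-orbit of $(\widehat\Phi_t)$ can be stored in an expected*
$$
(h_{\rm top}+\delta)\,n+C_\delta\log(1/\epsilon)
$$
*bits in total. Parts 1 and 3 of Theorem 6 hold. No initial approximation is needed, only a fixed table of $C_\delta$ vectors.*

2. *For all sufficiently small $\epsilon$, the following holds for any fixed $\zeta>0$ and $\ell\ge1$. Suppose a decoder recovers every $\zeta$-orbit of $\Phi$ to accuracy $\epsilon$ on $[\ell,n]$, from $x_0$ and a bit string. Then, for all large $n$, some $\zeta$-orbit requires at least $(h_{\rm top}-\delta)n$ bits.*

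*Proof.* For part 1, let $\eta$ be the tolerance of Theorem 6 for $\delta/2$. Choose $n_0$ with

$$
\lceil\log_2\mathcal N(n_0,\eta/2)\rceil\le(h_{\rm top}+\delta/2)n_0 .
$$

Put a largest separated family of segments in the table. Every segment of length $n_0$ in $\mathcal A$ is within $\eta/2$ of one of them.

We claim that there are $n_1\ge n_0$ and $0<\zeta_0\le\eta/4$ such that every $2\zeta_0$-orbit of $\Phi$ on $[-n_1,n_1]$ is within $\eta/2$ of an orbit in $\mathcal A$ on $[0,n_0-1]$. Otherwise, take counterexamples with $n_1\to\infty$ and $\zeta_0\to0$. At each fixed time their states approach the precompact image of the unit ball. A diagonal subsequence converges to a $0$-orbit on $\mathbb Z$, which is a contradiction.

Enlarge $C_\delta$ so that $\epsilon^{C_\delta}\le\zeta_0$. By (16), the input is a $2\zeta_0$-orbit of $\Phi$. Divide $[n_1,n-n_1]$ into blocks of length $n_0$, and store for each block a table entry within $\eta$ of it.

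At most $3n_1$ times $t\ge1$ remain. Each of these states is within $\eta$ of a point in a fixed finite $\eta/2$-net of the image of the unit ball. Add this net to the table. Naming those points takes $C_\delta$ bits.

Project the table orthogonally onto $\widehat X$, which does not increase the errors. Now apply Theorem 6 with the maps $\widehat\Phi_t$.

For part 2, let $\epsilon$ be small. For all large $n$, there are at least $2^{(h_{\rm top}-\delta/2)(n-\ell)}$ orbits in $\mathcal A$ that are pairwise more than $2\epsilon$ apart at some time in $[\ell,n]$. Cover $\mathcal A$ by finitely many balls of radius $\zeta/C_0$ with centres in $\mathcal A$. A fraction of these orbits, bounded below independently of $n$, start in the same ball.

Replace their initial states by the centre of that ball. This gives $\zeta$-orbits with a common $x_0$, no two of which can share a string. Counting strings proves the claim. ∎

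**Remark 2.** For finite elements, take $X=H_0^1(\Omega)$. Let $\Phi$ be the orthogonal projection onto the solenoidal fields followed by the continuous solution map. Then (16) is a convergence hypothesis on one fixed time interval. Under it, the discrete trajectories are stored at no more than $(h_{\rm top}+\delta)/\Delta$ bits per unit time asymptotically, even when $\epsilon$ is far below the discretization error.

**Theorem 8.** *Let $\Phi$ satisfy Assumption A and let $\mathcal A\neq\emptyset$. For all small $\eta$,*

$$
h^*(\eta)\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)} .
$$

*Consequently, $\Phi$ has a measure of maximal entropy on $\mathcal A$. This applies to the time-$\Delta$ map on the global attractor of the Navier–Stokes equations on a smooth bounded planar domain, for every viscosity $\nu>0$ and every steady $L^2$ forcing.*

*Proof.* Let $j_0$ be the largest integer with $\eta\le\eta_{j_0}/2$. Then $2^{j_0}$ is comparable to $\log(1/\eta)$. Fix an orbit in $\mathcal A$, and use it as the initial approximation for all orbits that stay within $\eta$ of it.

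Run Algorithm 2 with $M_j=s_j$ in place of the choice in (8). For small $\eta$ we have $M_j\ge M_0$, so the proof of accuracy is unchanged. By part 3 of Theorem 5, we can choose the offsets on each window as a function of its reference states, in such a way that every word is short. The offsets then need not be stored.

For every $\epsilon$, the number of possible outputs on $[\ell,n]$ is therefore at most $2^{\alpha n}$, where

$$
\alpha=C\sum_{j\ge j_0}\frac{1+\log s_j}{s_j}\le Cj_02^{-j_0}.
$$

By compactness, describing the first $\ell$ states to accuracy $\epsilon$ multiplies the count by a factor independent of $n$. Orbits with the same description are within $2\epsilon$ of each other on $[0,n]$. Hence $h^*(\eta)\le\alpha$. The rest follows from Misiurewicz's theorem in Section 2.2 and Proposition 1. ∎

**Remark 3.** Holomorphy cannot be replaced by a finite order of smoothness. Already in finite dimensions, there are $C^q$ diffeomorphisms with no measure of maximal entropy [28].

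### 4.5 Gradient error analysis

Let $V$ be finite dimensional and let $\Delta=p\tau$. As in [1], consider the data assimilation objective

$$
\mathcal J(u^0)=\frac\tau2\sum_{j=1}^{np}|\hat u^j-u^j|^2+\frac\gamma2|u^0|^2\qquad\text{subject to (1)}.
$$

In the forward phase, compress $x_t=u^{pt}/R$ by Theorem 6 or Theorem 7, and keep $\tilde x_t=x_t$ for $t<\ell$. In the backward phase, decode stretches of $\ell$ states in reverse order. For each $t$, recompute $\tilde u^{pt+1},\dots,\tilde u^{pt+p}$ from $R\tilde x_t$. Pass these states to the discrete adjoint equation in reverse, using checkpointing [2] on these $p$ steps only.

**Theorem 9.** *Assume (3). The procedure above returns the exact gradient at $u^0$ of the objective with a forcing $\tilde f$, along the solution branch through $\tilde u$. Here $\tilde f^j=f^j$ unless $j=pt+1$, and in that case*

$$
\tau\|\tilde f^j-f^j\|\le5R\epsilon .
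$$

*Apart from the problem data and the compressed trajectory, including its initial approximation, the procedure holds $C_\delta\log(1/\epsilon)+O(\log(2p))$ vectors and the scalars counted in Theorem 6. Its work per unit time is bounded independently of $n$.*

*Proof.* Put $\tilde u^0=u^0$. The sequence $\tilde u$ satisfies (1) if, at $j=pt+1$ with $t\ge1$, we add

$$
\frac R\tau\big(\tilde x_t-\Phi_{t-1}(\tilde x_{t-1})\big)
$$

to the forcing. By (4), the bracket has norm at most $(1+C_0)\epsilon=5\epsilon$.

Each linearized step is invertible by Proposition 1. The implicit function theorem gives a differentiable solution branch through $\tilde u$, and the discrete adjoint along $\tilde u$ computes the gradient on that branch. The cost bounds follow from part 3 of Theorem 6 and the logarithmic bounds of [2]. ∎

**Remark 4.** This is a backward error bound, and it is uniform in the horizon. The gradient of a chaotic problem can itself be exponentially sensitive to the forcing, so no horizon-uniform forward error bound is claimed.

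## 5 Conclusion

For $H^1$-bounded Navier–Stokes trajectories with known $L^2$-bounded forcing, refining a suitable fixed accuracy to any accuracy costs an arbitrarily small bit rate, uniformly in the discretization. For steady forcing, an incremental and locally decodable method comes arbitrarily close to the optimal rate, the topological entropy.

The work bounds assume exact arithmetic, the constants are large, and no numerical tests are reported. The lower bound concerns all trajectories within a positive solver tolerance. It does not apply to the single output of a bitwise reproducible program, which can always be recomputed. Whether the optimal rate can be reached with a bounded number of PDE solves per unit time remains open.

## Appendix A Proof of Proposition 1

Let $A$ be the self-adjoint operator on the $L^2$ closure of $V$ defined by $(Av,w)=(\nabla v,\nabla w)$. Let $\mu_1\le\mu_2\le\dots$ be its eigenvalues, and let $P_N$ project onto its first $N$ eigenvectors. If $N\ge\dim V$, take $P_N=I$, for which the tail estimates are trivial. By the min–max principle, $\mu_N$ is at least the $N$th Dirichlet eigenvalue of the vector Laplacian on $\Omega$. Thus $\mu_N\to\infty$ uniformly in $V$.

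First let $\tau>0$. Put $S=(I+\tau\nu A)^{-1}$ and $c_j=\nu j\tau$. Since $(1+\tau\nu\mu)^j\ge1+c_j\mu$, the $L^2$ operator norms satisfy

$$
|A^\alpha S^j|\le c_j^{-\alpha}\qquad(0\le\alpha\le1,\ j\ge1).
$$

Say that a functional $g$ has *size* $G$ if $|\langle g,v\rangle|\le G|v|^{1/2}\|v\|^{1/2}$ for all $v\in V$. Test such a $g$ with $A^{1/2}S^jw$ and with $(I-P_N)A^{1/2}S^jw$, where $|w|=1$. Using $|(I-P_N)A^{1/2}S^j|\le\mu_N^{-1/4}c_j^{-3/4}$, we obtain

$$
\|S^jg\|\le Gc_j^{-3/4},\qquad\|(I-P_N)S^jg\|\le G\mu_N^{-1/8}c_j^{-7/8}. \tag{17}
$$

Write $\langle B(u),v\rangle=b(u,u,v)$. On one interval of length $\Delta$, equation (1) is equivalent to

$$
u^j=S^ju^0+\tau\sum_{i=1}^jS^{j-i+1}\big(f^i-B(u^i)\big),\qquad1\le j\le p. \tag{18}
$$

Extend $b$ complex-trilinearly. Take $\|u^0\|<3R$, and consider complex sequences with $\max_j\|u^j\|\le4R$. By (2) and the Poincaré inequality, $f^i-B(u^i)$ has size $C(F+R^2)$, and $DB(u^i)z$ has size $CR\|z\|$. Here $C$ depends only on $\Omega$. Moreover,

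$$
\tau\sum_{j\le p}c_j^{-3/4}\le4\nu^{-3/4}\Delta^{1/4},\qquad \tau\sum_{j\le p}c_j^{-7/8}\le8\nu^{-7/8}\Delta^{1/8}.
$$

For small $\Delta_0$, the right side of (18) therefore maps this set of sequences into itself and is a $\frac12$-contraction. Its Picard iterates, started at zero, are polynomials in $u^0$ and converge uniformly. The fixed point is thus holomorphic in $u^0$, real for real data, and bounded by $4R$. By uniqueness, it agrees with every solution satisfying (3).

The same estimate gives $\|\tau S\,DB(u^j)\|\le\frac12$. Hence each linearized step $I+\tau S\,DB(u^j)$ is invertible.

Finally, (17) and (18) give

$$
\|(I-P_N)u^p\|\le\mu_N^{-1/8}\Big(3R(\nu\Delta)^{-1/8}+C(F+R^2)\nu^{-7/8}\Delta^{1/8}\Big).
$$

Dividing by $R$ gives Assumption A.

For $\tau=0$, replace $S^j$ by $e^{-\nu tA}$ and the sums by integrals. The same bounds hold, and every weak solution bounded in $V$ satisfies the integral form of (18). ∎
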